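\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{A Cascadic Power Iteration of Optimal Complexity\\
on Regularly Refined Convex Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometric cascadic multigrid eigensolver of Urschel, Hu, Xu and Zikatanov, which approximates the Fiedler eigenfunction of the Neumann Laplacian by prolongation and power iteration alone. In two dimensions its known error estimate requires $O(n\log^3 n)$ work to reach discretization accuracy with $n$ unknowns. We prove three results, each for a sufficiently fine coarsest mesh. First, on convex polygons with regularly refined meshes, an explicit choice of the iteration numbers gives discretization accuracy in the energy norm with $O(n)$ work. Second, on general nested quasi-uniform meshes, under a standard regularity assumption, the errors of the levels add in squares. This replaces the number of levels in the known estimate by its square root. Third, the square root cannot be removed in general. On every L-shaped domain, the least work that reaches discretization accuracy, with iteration numbers that do not decrease towards the coarse levels, has the exact order $n\log^{5/2}n$.
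\end{abstract}

\section{Introduction}

The Fiedler vector of a graph Laplacian is a basic tool in spectral partitioning, and for large graphs it is usually computed on a hierarchy of coarser graphs. A particularly simple scheme of this kind was proposed by Urschel, Hu, Xu and Zikatanov \cite{UHXZ}. It solves the coarsest eigenproblem, and then visits each finer level once, performing some steps of power iteration there. Their main theorem concerns the geometric version of this cascadic multigrid method (GCMG) for the Neumann Laplacian. With $J$ refinements, finest mesh size $h_0$, regularity index $\alpha$, and $k_j=\beta^jk_0$ steps on level $j$, it bounds the energy error by $Ch_0^\alpha k_0^{-\alpha/2}$ if $\beta>4$, and by $CJh_0^\alpha k_0^{-\alpha/2}$ if $\beta=4$. Linear work requires $\beta<2^d$, so the result is optimal only for $d=3$. For $d=2$ it guarantees discretization accuracy at the cost $O(n_0J^3)$, where $n_0$ is the number of unknowns.

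The same gap is familiar from boundary value problems. Bornemann and Deuflhard \cite{BD} obtained optimality in two dimensions for conjugate gradient smoothing (see also Shaidurov \cite{Sh}), but lost logarithmic factors for the classical smoothers. For eigenvalue problems, Han, Xie and Xu \cite{HXX} combined smoothing with a correction in a coarse space. On convex polygons with regular refinement their method is optimal with conjugate gradients. With Richardson smoothing, which is the counterpart of power iteration, their analysis gives error $O(h_0|\log h_0|)$ for work $O(n_0\log n_0)$. Thus linear complexity is known to be attainable with a stronger smoother. The question addressed here is whether the logarithms for power iteration are real.

We show that the answer depends on the domain. On a convex polygon with regularly refined meshes they can all be removed. For new iteration numbers, and with no other change to the algorithm, the error is $O(h_0k_0^{-1/2})$ and the work is $O(k_0n_0)$ (Theorem \ref{thm:convex} and Corollary \ref{cor:convex}). On general nested quasi-uniform meshes, under the regularity assumption \eqref{eq:R}, we reduce the factor $J$ of \cite{UHXZ} to $\sqrt J$, and the factor $J^2$ for the eigenvalue to $J$ (Theorem \ref{thm:general}). Finally, suppose that a polygon has exactly one re-entrant corner, of angle $\pi/\alpha$, and that its Fiedler eigenvalue is simple with an eigenfunction outside $H^2$. Then the factor $\sqrt J$ is attained, and the best nondecreasing sequence $k_0,k_1,\dots$ needs work of exact order $n_0J^{1+1/\alpha}$ (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}). As in \cite{UHXZ}, the coarsest mesh is assumed to be sufficiently fine, and the theory concerns the geometric method only.

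Several of our ingredients have a history. The basic pattern of smoothing and approximation estimates is that of \cite{BD,UHXZ}. Shi, Xu and Huang \cite{SXH} observed that the smoothing bound is pessimistic on the coarser levels and saved iterations there. Error expansions on piecewise uniform meshes go back to \cite{OR,BLR}; see also \cite{BX}. The extrapolation cascadic method \cite{CSH} uses them to construct better starting values, whereas we use them only in the analysis. Our lower bound rests on the pollution effect of a re-entrant corner, for which see \cite{BR}. An earlier negative result for cascadic methods, concerning the $L^2$ norm, is due to Bornemann and Krause \cite{BK}.

Section \ref{sec:method} describes the method and the new iteration numbers. Section \ref{sec:conv} contains the upper bounds, first for general meshes and then for convex polygons. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:concl} closes with some open questions.

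\section{Cascadic MG Method for the Neumann Eigenvalue Problem}\label{sec:method}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and equip
\[
V=\{v\in H^1(\Omega):(v,1)=0\}
\]
with the inner product $a(v,w)=(\nabla v,\nabla w)$. Its norm, and the induced operator norm, are denoted by $\|\cdot\|_a$. Let $A$ be the Neumann Laplacian on functions of mean zero, with domain $D(A)$, eigenvalues $0<\lambda^{(2)}\le\lambda^{(3)}\le\cdots$ and $L^2$-orthonormal eigenfunctions $\varphi^{(2)},\varphi^{(3)},\dots$. The spectral projection onto the eigenvalues not exceeding $\mu$ is $\Pi_\mu$.

Let $\Gamma_J,\dots,\Gamma_0$ be nested, shape-regular, quasi-uniform simplicial meshes, the elements of $\Gamma_j$ having diameter comparable to $h_j=2^jh_0$. The continuous piecewise linear functions of mean zero form spaces $V_J\subset\dots\subset V_0\subset V$, of dimensions $n_j\asymp h_j^{-d}$. We denote nodal interpolation by $I_j$ and the Ritz projection by $P_j$. Our regularity assumption is that, for some $0<\alpha\le1$,
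\begin{equation}\label{eq:R}
\|w-P_jw\|_a\le Ch_j^\alpha\|w\|_a^{1-\alpha}\|Aw\|^\alpha,\qquad w\in D(A).
\end{equation}
This follows by interpolation from $H^{1+\alpha}$-regularity in the usual sense, $\|w\|_{H^{1+\alpha}}\le C\|Aw\|_{(H^{1-\alpha})'}$. It holds with $\alpha=1$ on convex domains, and it also covers the limiting exponent of a re-entrant corner (Lemma \ref{lem:kappa}).

On $V_j$ let $b_j$ be the $L^2$ inner product, as in \cite{UHXZ}, or its lumped version $b_j(v,w)=\int_\Omega I_j(vw)$. The same choice is made on all levels. In both cases
\begin{equation}\label{eq:b}
\|v\|^2\le b_j(v,v)\le C\|v\|^2,\qquad
|b_j(v,w)-(v,w)|\le Ch_j^2\|v\|_a\|w\|_a,\qquad v,w\in V_j.
\end{equation}
Moreover $b_j(v,v)\le b_{j+1}(v,v)$ for $v\in V_{j+1}$, because $v^2\le I_{j+1}(v^2)$ by convexity. Define $A_j:V_j\to V_j$ by $b_j(A_jv,w)=a(v,w)$, and let $\lambda_j^{(2)}\le\lambda_j^{(3)}\le\cdots$ be its eigenvalues. Since $b_j(v,1)=(v,1)$, the operator $A_j$ acts on nodal values as the inverse mass matrix times the stiffness matrix. With lumping it is a diagonally scaled weighted Laplacian of the mesh graph. We choose parameters $\omega_j$ with
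\begin{equation}\label{eq:omega}
ch_j^2\le\omega_j\le1/\lambda_{\max}(A_j),
\end{equation}
for example the Gershgorin value $\omega_j=\|A_j\|_\infty^{-1}$ of \cite{UHXZ}. Then $\omega_j\asymp h_j^2$.

Fix $m\ge2$ with $\lambda^{(m)}<\lambda^{(m+1)}$. Let $E$ and $E_j$ be the spans of the eigenfunctions of $A$ and $A_j$ with indices $2,\dots,m$, and let $Q$ and $Q_j$ be the $a$-orthogonal projections onto them. For the least such $m$, the space $E$ is the Fiedler eigenspace, whatever its dimension.

\begin{algorithm}[ht]
\caption{Geometric cascadic eigensolver \cite{UHXZ}}\label{alg}
\begin{algorithmic}[1]
\STATE solve the eigenproblem on level $J$ and choose $0\ne u_J\in E_J$
\FOR{$j=J-1,\dots,0$}
\STATE $u_j=(I-\omega_jA_j)^{k_j}u_{j+1}$, up to a positive scaling factor
\ENDFOR
\STATE return $u_0$ and $\lambda_0=a(u_0,u_0)/b_0(u_0,u_0)$
\end{algorithmic}
\end{algorithm}

\begin{Definition}
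A \emph{schedule} is a sequence of positive integers $k_0,\dots,k_{J-1}$. The \emph{error} and the \emph{work} of Algorithm \ref{alg} are
\[
\eps=\frac{\|u_0-Q_0u_0\|_a}{\|Q_0u_0\|_a},\qquad W=\sum_{j=0}^{J-1}k_jn_j .
\]
\end{Definition}

The error is relative, so it does not depend on the scaling of the iterates. The work is measured as in \cite{UHXZ}. With lumping it is proportional to the number of arithmetic operations, apart from the coarsest solve, whose size can be kept fixed.

\begin{Remark}\label{rem:eig}
Let $\lambda^0\in[\lambda_0^{(2)},\lambda_0^{(m)}]$ be the Rayleigh quotient of $Q_0u_0$. The functions $Q_0u_0$ and $u_0-Q_0u_0$ are orthogonal for both $a$ and $b_0$, and the second involves only higher eigenvalues. Hence
\begin{equation}\label{eq:eig}
0\le\lambda_0-\lambda^0\le\lambda^0\eps^2 .
\end{equation}
Our upper bounds $\eps\le\bar\eps$ hold uniformly in $u_J\in E_J$, and the unscaled algorithm is linear. If it is applied to a basis of $E_J$, then \eqref{eq:eig} and the min-max principle place the Ritz values of the span of the outputs in $[\lambda_0^{(i)},(1+\bar\eps^{\,2})\lambda_0^{(i)}]$, $2\le i\le m$. In this way the results extend to any fixed number of eigenvalues.
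\end{Remark}

We now introduce the schedule that will be optimal on convex polygons. Given an integer $k_0\ge1$, define the real number $j_*$ by $16^{j_*}k_0h_0^2=1$, and put
\begin{equation}\label{eq:schedule}
\ell_j=\min\{j,|j-j_*|\},\qquad \bar k_j=\frac{4^jk_0}{(1+\ell_j)^2}.
\end{equation}
The schedule is $k_j=\lceil\bar k_j\rceil$. In two dimensions the choice $k_j=4^jk_0$ spends the same work on every level. The new schedule concentrates the work near two levels: the finest one, and the level $j_*$, whose mesh size is $h_0^{1/2}k_0^{-1/4}$.

\section{Convergence Analysis of the Cascadic Eigensolver}\label{sec:conv}

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\Omega$, $m$, $\alpha$, the mesh regularity and the constants in \eqref{eq:R} and \eqref{eq:omega}. They do not depend on $J$, the mesh sizes, the schedule or $u_J$. Throughout, \eqref{eq:R} is assumed, and $h_J\le1$ is below a threshold that depends on the same data. We set
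\[
N_j=P_j-Q_j,\qquad t_j=k_jh_j^2,\qquad B_j=\frac{h_j^\alpha}{k_j^{\alpha/2}}=\frac{h_j^{2\alpha}}{t_j^{\alpha/2}}.
\]
Thus $N_j$ projects onto the unwanted eigenfunctions of $A_j$, and $t_j$ measures the diffusion time spent on level $j$.

\subsection{General Quasi-uniform Meshes}

We begin with finite element eigenvalue estimates of the standard type \cite{BO}, proved here in order to include lumping.

\begin{Lemma}\label{lem:spec}
For $2\le i\le m+1$ and $\varphi\in E$,
\[
|\lambda_j^{(i)}-\lambda^{(i)}|\lesssim h_j^{2\alpha},\qquad
\|N_j\varphi\|_a+\|\varphi-Q_j\varphi\|\lesssim h_j^{2\alpha}\|\varphi\|_a,\qquad
\|Q-Q_j\|_a\lesssim h_j^\alpha .
\]
In particular $Q_j:E\to E_j$ is invertible, with inverse of norm at most $2$.
\end{Lemma}

\begin{proof}
By \eqref{eq:R} and duality,
\begin{equation}\label{eq:AN}
\|w-P_jw\|\lesssim h_j^{2\alpha}\|Aw\|,\qquad w\in D(A).
\end{equation}
The min-max principle and \eqref{eq:b} give $1/\lambda_j^{(i)}\le1/\lambda^{(i)}+Ch_j^2$. The trial space spanned by $P_j\varphi^{(2)},\dots,P_j\varphi^{(i)}$ gives $\lambda_j^{(i)}\le\lambda^{(i)}+Ch_j^{2\alpha}$. Next let $\varphi=\varphi^{(i)}$ with $i\le m$, and $v=N_j\varphi$. Then
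\[
\Big(1-\frac{\lambda^{(m)}}{\lambda_j^{(m+1)}}\Big)\|v\|_a^2
\le a(v,v)-\lambda^{(i)}b_j(v,v)
=\lambda^{(i)}\big[(\varphi,v)-b_j(P_j\varphi,v)\big]\lesssim h_j^{2\alpha}\|v\|_a .
\]
The factor on the left is bounded away from zero. Together with \eqref{eq:AN} this proves the second estimate, and together with \eqref{eq:R} it gives $\|(I-Q_j)Q\|_a\lesssim h_j^\alpha$. The last norm equals $\|Q-Q_j\|_a$ because $\dim E=\dim E_j$.
\end{proof}

To apply regularity estimates to discrete functions we use a lifting. For $v\in V_j$, let $f\in V_j$ satisfy $(f,z)=a(v,z)$ for all $z\in V_j$, and put $\hat v=A^{-1}f$. Then $P_j\hat v=v$.

\begin{Lemma}\label{lem:lift}
For $v\in V_j$ and $z\in V$,
\[
\|\hat v\|_a\lesssim\|v\|_a,\quad \|A\hat v\|\lesssim\|A_jv\|,\quad
\|A\hat v\|_a\lesssim\|A_jv\|_a,\quad |(A_jv,z)|\lesssim\|v\|_a\|z\|_a .
\]
\end{Lemma}

\begin{proof}
The $L^2$ projection $\mathcal P$ onto $V_j$ is bounded in $V$ on quasi-uniform meshes. The first estimate follows from $\|\hat v\|_a^2=(f,\hat v)=a(v,\mathcal P\hat v)$. For $z\in V_j$ we have $(f,z)=b_j(A_jv,z)$, which gives the second. By \eqref{eq:b} and the inverse inequality it also gives $\|f-A_jv\|\lesssim h_j\|A_jv\|_a$, and hence the third. Finally,
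\[
(A_jv,z)=(A_jv,\mathcal Pz)=a(v,\mathcal Pz)+O(h_j^2\|A_jv\|_a\|z\|_a),
\]
and $h_j^2\|A_jv\|_a\lesssim\|v\|_a$.
\end{proof}

We scale the smoother so that it equals one at $\lambda_j^{(m)}$:
\[
\tau_j=\frac{\omega_j}{1-\omega_j\lambda_j^{(m)}}\asymp h_j^2,\qquad
S_j=I-\tau_j(A_j-\lambda_j^{(m)})=\frac{I-\omega_jA_j}{1-\omega_j\lambda_j^{(m)}},\qquad
R_j=S_j^{k_j}N_j .
\]
The operator $R_j$ is self-adjoint on $V$. As $S_j\ge0$, it is defined for real $k_j>0$ as well, and the following smoothing property holds in that generality.

\begin{Lemma}\label{lem:smooth}
For $w\in V$,
\[
\|R_jw\|_a\le e^{-ct_j}\|w\|_a,\qquad
t_j^{1/2}\|A_jR_jw\|+t_j\|A_jR_jw\|_a\lesssim\|w\|_a .
\]
Furthermore, $\|A_jR_jw\|\lesssim\|Aw\|$ for $w\in D(A)$, and $\|R_0\cdots R_jv\|\lesssim e^{-ct_j}\|v\|$ for $v\in V_j$.
\end{Lemma}

\begin{proof}
An eigenvalue $\nu$ of $A_j$ on the range of $N_j$ satisfies $\nu-\lambda_j^{(m)}\ge c\nu$ by Lemma \ref{lem:spec}. The corresponding eigenvalue of $R_j$ therefore lies in $[0,e^{-ct_j\nu}]$, and the displayed bounds follow. The next bound follows from $b_j(A_jP_jw,z)=(Aw,z)$ for $z\in V_j$. For the last one, $R_i$ contracts the $b_i$-norm on $V_i$ by the factor $e^{-ct_i}$, and $b_{i-1}\le b_i$ on $V_i$.
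\end{proof}

The error can now be split into contributions of the individual levels. Put
\[
\psi_j=\frac{Q_ju_j}{\|Q_ju_j\|_a},\qquad e_j=\frac{N_ju_j}{\|Q_ju_j\|_a},\qquad y_j=R_j\psi_{j+1},
\]
so that $\eps=\|e_0\|_a$.

\begin{Lemma}\label{lem:rep}
For every schedule, $Q_ju_j\ne0$ on all levels, and
\begin{equation}\label{eq:rep}
e_0=\sum_{j=0}^{J-1}\gamma_jR_0\cdots R_{j-1}y_j,\qquad 0<\gamma_j\le2 .
\end{equation}
If $m=2$, then also $\gamma_j\ge1/2$ and $\|\psi_j-\psi_{j+1}\|_a\lesssim h_j^\alpha$.
\end{Lemma}

\begin{proof}
We have $e_J=0$. Suppose that $\|e_{j+1}\|_a\le1$, and let $x=\psi_{j+1}+e_{j+1}$. By Lemma \ref{lem:spec},
\[
\|Q_jx-\psi_{j+1}\|_a=\|(Q_j-Q_{j+1})x\|_a\lesssim h_j^\alpha,\qquad
\|y_j\|_a\le\|(I-Q_j)\psi_{j+1}\|_a\lesssim h_j^\alpha .
\]
The iterate $u_j$ is a positive multiple of $S_j^{k_j}x$. On $E_j$ we have $S_j\ge I$, with equality if $m=2$. Therefore $c_j:=\|S_j^{k_j}Q_jx\|_a\ge1-Ch_j^\alpha$, and $c_j=1+O(h_j^\alpha)$ if $m=2$. It follows that
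\[
e_j=c_j^{-1}(R_je_{j+1}+y_j),\qquad
\|e_j\|_a\le(1+Ch_j^\alpha)(\|e_{j+1}\|_a+Ch_j^\alpha).
\]
Since $\sum_jh_j^\alpha\lesssim h_J^\alpha$, induction gives $\|e_j\|_a\le Ch_J^\alpha\le1$ on every level. Solving the recursion gives \eqref{eq:rep} with $\gamma_j=(c_0\cdots c_j)^{-1}$, and the bounds on $\gamma_j$ hold for small $h_J$. If $m=2$, then $\psi_j=c_j^{-1}Q_jx$, which proves the last assertion.
\end{proof}

The next lemma is the two-level estimate. Besides bounding $y_j$, it shows that $y_j$ is concentrated at eigenvalues of order $1/t_j$.

\begin{Lemma}\label{lem:two}
There is $\varphi\in E$ with $\|\varphi\|_a\le2$ such that, for all $w\in V$ and $v=R_jw$,
\begin{equation}\label{eq:two}
|a(y_j,w)|\le|a(\varphi-P_j\varphi,\hat v)|+|a(\varphi-P_{j+1}\varphi,\hat v)|+Ch_j^{2\alpha}\|v\|_a .
\end{equation}
Moreover, $\|y_j\|_a\lesssim B_j$, and
\begin{align}
\|\Pi_\mu y_j\|_a&\lesssim(\mu t_j)^{\alpha/2}B_j,&&\mu>0,\label{eq:low}\\
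\|(I-\Pi_\mu)y_j\|_a&\lesssim(\mu t_j)^{-\alpha/2}B_j,&&0<\mu\le h_j^{-2}.\label{eq:high}
\end{align}
\end{Lemma}

\begin{proof}
Choose $\varphi\in E$ with $Q_{j+1}\varphi=\psi_{j+1}$. Then
\[
\psi_{j+1}=Q_j\varphi+(P_{j+1}-P_j)\varphi+N_j\varphi-N_{j+1}\varphi .
\]
We have $a(y_j,w)=a(\psi_{j+1},v)$, and $v=P_j\hat v$ is orthogonal to $E_j$. So Lemma \ref{lem:spec} gives \eqref{eq:two}. Galerkin orthogonality, \eqref{eq:R}, Lemma \ref{lem:lift} and $\|v\|_a\lesssim\|A_jv\|$ now yield
\[
|a(y_j,w)|\lesssim h_j^{2\alpha}\|v\|_a^{1-\alpha}\|A_jv\|^\alpha .
\]
By Lemma \ref{lem:smooth}, $\|A_jv\|\lesssim t_j^{-1/2}\|w\|_a$ for all $w$, and $\|A_jv\|\lesssim\mu^{1/2}\|w\|_a$ if $w=\Pi_\mu w$. This proves $\|y_j\|_a\lesssim B_j$ and \eqref{eq:low}.

The same argument with $k_j/2$ steps gives $\|R_j^{1/2}\psi_{j+1}\|_a\lesssim B_j$. The other $k_j/2$ steps then give $\|A_jy_j\|\lesssim t_j^{-1/2}B_j$. By \eqref{eq:R} and Lemma \ref{lem:lift},
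\[
\|(I-\Pi_\mu)y_j\|_a\le\|y_j-\hat y_j\|_a+\mu^{-1/2}\|A\hat y_j\|
\lesssim\big(k_j^{-\alpha/2}+(\mu t_j)^{-1/2}\big)B_j .
\]
This implies \eqref{eq:high} for $1\le\mu t_j\le k_j$. For $\mu t_j<1$ it follows from $\|y_j\|_a\lesssim B_j$.
\end{proof}

The operators $R_i$ of different levels do not commute, so we must check that they do not destroy this concentration. We compare them with the commuting contractions
\[
G_j=g_j(A)(I-Q),\qquad g_j(\nu)=\max\{0,\,1-\tau_j(\nu-\lambda^{(m)})\}^{k_j}.
\]
The proof adapts the Ritz projection technique for parabolic problems \cite{Th}.

\begin{Lemma}\label{lem:comp}
For every $\mu>0$,
\[
\|(R_0\cdots R_j-G_0\cdots G_j)\Pi_\mu\|_a\lesssim(h_j^2\mu)^{\alpha/2}.
\]
\end{Lemma}

\begin{proof}
The operator equals $\sum_{i\le j}R_0\cdots R_{i-1}(R_i-G_i)\Pi_\mu G_{i+1}\cdots G_j$. Since the $h_i$ are geometric, it suffices to prove $\|(R_j-G_j)\Pi_\mu\|_a\lesssim(h_j^2\mu)^{\alpha/2}$. We may assume $\lambda^{(2)}\le\mu\le1/\tau_j$, as the claim is trivial otherwise. On $E$ it follows from Lemma \ref{lem:spec}. By summing over $\nu=\mu,\mu/2,\dots$, it remains to prove
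\begin{equation}\label{eq:band}
\|(R_j-G_j)w\|_a\lesssim(h_j^2\nu)^{\alpha/2}
\end{equation}
when $\|w\|_a=1$, $Qw=0$, and $w$ involves only eigenvalues in $(\nu/2,\nu]$.

Write $h,k,\tau$ for $h_j,k_j,\tau_j$, and let $w_i=(I-\tau(A-\lambda^{(m)}))^iw$. Then $w_k=G_jw$ and $\|w_i\|_a\le(1-c\tau\nu)^i$. By \eqref{eq:R} and Lemma \ref{lem:spec},
\[
\|w_k-N_jw_k\|_a\le\|w_k-P_jw_k\|_a+\|(Q_j-Q)w_k\|_a\lesssim(h^2\nu)^{\alpha/2}.
\]
Telescoping gives
\begin{equation}\label{eq:duh}
R_jw-N_jw_k=\tau\sum_{i=0}^{k-1}S_j^{k-1-i}N_j
\big[(P_jA-A_jP_j)w_i+(\lambda_j^{(m)}-\lambda^{(m)})w_i\big].
\end{equation}
Test this with $z\in V$, $\|z\|_a=1$, and put $v_i=S_j^{k-1-i}N_jz$ and $f_i=Aw_i$. By Lemma \ref{lem:smooth} and the inverse inequality, $\|v_i\|_a\le1$ and $h^2\|A_jv_i\|_a\lesssim1/(k-i)$. From \eqref{eq:b} and the last estimate of Lemma \ref{lem:lift},
\begin{align*}
|a((P_jA-A_jP_j)w_i,v_i)|&=|b_j(P_jf_i,A_jv_i)-(f_i,A_jv_i)|\\
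&\lesssim h^2\|f_i\|_a\|A_jv_i\|_a+\|f_i-P_jf_i\|_a .
\end{align*}
Using \eqref{eq:R} for $f_i$, we find that the norm of \eqref{eq:duh} is at most a constant times
\[
\sum_{i=0}^{k-1}\tau(1-c\tau\nu)^i\Big[\frac{\nu}{k-i}+\nu(h^2\nu)^{\alpha/2}+h^{2\alpha}\Big]
\lesssim(\tau\nu)^{1/2}+(h^2\nu)^{\alpha/2}+h^{2\alpha}.
\]
Here the first term was summed by the Cauchy--Schwarz inequality. Since $1\lesssim\nu\lesssim h^{-2}$, this proves \eqref{eq:band}.
\end{proof}

We can now show that the contributions of the levels add in squares.

\begin{Theorem}\label{thm:general}
Assume \eqref{eq:R}, and let $h_J$ be sufficiently small. For every schedule, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:squares}
\eps^2+|\lambda_0-\lambda^0|\le C\sum_{j=0}^{J-1}\frac{h_j^{2\alpha}}{k_j^\alpha}.
\end{equation}
In particular, if $k_j=4^jk_0$, then
\[
\eps\le C\sqrt J\,\frac{h_0^\alpha}{k_0^{\alpha/2}},\qquad
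|\lambda_0-\lambda^0|\le CJ\,\frac{h_0^{2\alpha}}{k_0^\alpha}.
\]
\end{Theorem}

\begin{proof}
Let $\mu_j=k_j^{-1/2}h_j^{-2}$ and $z_j=G_0\cdots G_{j-1}\Pi_{\mu_j}y_j$. By \eqref{eq:high} and Lemma \ref{lem:comp},
\[
\|R_0\cdots R_{j-1}y_j-z_j\|_a\lesssim k_j^{-\alpha/4}B_j .
\]
Among the levels with $2^n\le k_j<2^{n+1}$ we have $B_j\asymp2^{-n\alpha/2}h_j^\alpha$. The sum of these $B_j$ is therefore bounded by a constant times the largest of them. Summing over $n\ge0$ and using \eqref{eq:rep}, we get
\begin{equation}\label{eq:rest}
\Big\|e_0-\sum_j\gamma_jz_j\Big\|_a\lesssim\max_jB_j .
\end{equation}

For $n\in\Z$ let $M_n$ be the sum of the $B_j$ over the levels with $2^{-n-1}<t_j\le2^{-n}$. On these levels $B_j\asymp2^{n\alpha/2}h_j^{2\alpha}$, so the largest term again dominates, and $\sum_nM_n^2\lesssim\sum_jB_j^2$. The projections $D_p=\Pi_{2^p}-\Pi_{2^{p-1}}$ commute with every $G_i$. If level $j$ belongs to the $n$th group, then
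\[
\|D_pz_j\|_a\lesssim2^{-\alpha|p-n|/2}B_j .
\]
Indeed, the left side vanishes when $2^{p-1}\ge\mu_j$, and otherwise both \eqref{eq:low} and \eqref{eq:high} apply. Young's convolution inequality gives
\[
\Big\|\sum_j\gamma_jz_j\Big\|_a^2\lesssim\sum_p\Big(\sum_n2^{-\alpha|p-n|/2}M_n\Big)^2\lesssim\sum_jB_j^2 .
\]
Together with \eqref{eq:rest} and \eqref{eq:eig}, this proves \eqref{eq:squares}.
\end{proof}

\subsection{Optimality on Convex Polygons}

In this subsection $\Omega$ is a convex polygon, so that $\alpha=1$. The meshes are \emph{regularly refined}: each $\Gamma_j$ arises from a fixed triangulation $\Gamma$ by repeatedly joining the edge midpoints of all triangles. Constants may depend on $\Gamma$.

We use two classical facts. First, there is $\sigma\in(0,1/2)$, depending on the largest angle of $\Omega$, such that
\begin{equation}\label{eq:shift}
\|w\|_{H^2}\lesssim\|Aw\|,\qquad \|w\|_{H^{2+\sigma}}\lesssim\|Aw\|_{H^\sigma}
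\end{equation}
for all $w\in D(A)$ for which the right sides are finite \cite{Da,Gr}. Second, let $K$ be a triangle and $0<\sigma<1/2$. Then extension by zero is bounded from $H^\sigma(K)$ to $H^\sigma(\R^2)$, and Hardy's inequality
\begin{equation}\label{eq:hardy}
\|\operatorname{dist}(\cdot,\partial K)^{-\sigma}g\|_{L^2(K)}\lesssim\|g\|_{H^\sigma(K)}
\end{equation}
holds \cite[Section 1.4.4]{Gr}.

The usual approximation property is $|a(u-P_ju,z)|\lesssim h_j^2\|u\|_{H^2}\|z\|_{H^2}$. The next lemma improves on it whenever $z$ varies on a length scale well between $h_j$ and $1$. Its proof uses the classical cancellation on parallelograms \cite{OR,BLR,BX}, here with fractional regularity.

\begin{Lemma}\label{lem:super}
For $u,z\in V\cap H^{2+\sigma}(\Omega)$,
\[
|a(u-P_ju,z)|\lesssim\|u\|_{H^{2+\sigma}}\big(h_j^2\|z\|_{H^{2-\sigma}}+h_j^{2+\sigma}\|z\|_{H^{2+\sigma}}\big).
\]
\end{Lemma}

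\begin{proof}
Write $h=h_j$ and assume $\|u\|_{H^{2+\sigma}}=1$. Each $T\in\Gamma_j$ lies in some $K\in\Gamma$ and is a translate of $\pm\vartheta K$, where $\vartheta\asymp h$ depends only on the level. Let $M_T$ be the mean of the Hessian $D^2u$ on $T$. We have
\begin{equation}\label{eq:osc}
\sum_T\|D^2u-M_T\|_{L^2(T)}^2+\sum_{T\sim T'}h^2|M_T-M_{T'}|^2+\sum_{T\in\mathcal B}h^2|M_T|^2\lesssim h^{2\sigma},
\end{equation}
where $T\sim T'$ means that the triangles share an edge, and $\mathcal B$ is the set of triangles with an edge on an edge of $\Gamma$. For the first two sums this follows from Jensen's inequality and the double integral defining the $H^\sigma$ seminorm of $D^2u$. For the third it follows from \eqref{eq:hardy}.

Let $p_T(M)$ be the quadratic polynomial with Hessian $M$ that vanishes at the vertices of $T$. The standard interpolation estimate, applied to $u-p_T(M_T)$, gives
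\begin{equation}\label{eq:bubble}
\|\nabla(u-I_ju-p_T(M_T))\|_{L^2(T)}\lesssim h\|D^2u-M_T\|_{L^2(T)} .
\end{equation}

We first show that
\begin{equation}\label{eq:close}
\|\nabla(P_ju-I_ju)\|\lesssim h^{1+\sigma}.
\end{equation}
The vector $\mathbf g_T(M)=\int_T\nabla p_T(M)$ is linear in $M$, and $|\mathbf g_T(M)|\lesssim h^3|M|$. Let $\mathbf t_e$ be a unit tangent of the edge $e$. The matrices $\Theta_T=\sum_{e\subset\partial T}\mathbf t_e\mathbf t_e^{\top}$ are uniformly positive definite. For $v\in V_j$, \eqref{eq:osc} and \eqref{eq:bubble} give
\[
a(u-I_ju,v)=\sum_T\sum_{e\subset\partial T}\big(\mathbf g_T(M_T)\cdot\Theta_T^{-1}\mathbf t_e\big)\big(\mathbf t_e\cdot\nabla v|_T\big)+O(h^{1+\sigma}\|v\|_a).
\]
Suppose that $T$ and $T'$ share the edge $e$ and lie in the same $K$. They are exchanged by the point reflection about the midpoint of $e$, which preserves constant Hessians and reverses gradients. Hence $\mathbf g_{T'}=-\mathbf g_T$ and $\Theta_{T'}=\Theta_T$. The tangential derivative $\mathbf t_e\cdot\nabla v$ is the same on both triangles. The two terms belonging to $e$ therefore sum to $O(h^2|M_T-M_{T'}|\,\|\nabla v\|_{L^2(T)})$. Each remaining term has $T\in\mathcal B$ and is $O(h^2|M_T|\,\|\nabla v\|_{L^2(T)})$. The Cauchy--Schwarz inequality and \eqref{eq:osc} give $|a(u-I_ju,v)|\lesssim h^{1+\sigma}\|v\|_a$, which proves \eqref{eq:close}.

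By scaling and reflection, there are bilinear forms $\mathcal C_K$, depending only on $K$, such that
\[
\int_T\nabla p_T(M)\cdot\nabla p_T(M')=\vartheta^2|T|\,\mathcal C_K(M,M'),\qquad T\subset K.
\]
We use Galerkin orthogonality and \eqref{eq:close}, and then \eqref{eq:osc} and \eqref{eq:bubble} for both $u$ and $z$, to obtain
\begin{align*}
a(u-P_ju,z)&=a(u-I_ju,z-I_jz)+O(h^{2+\sigma}\|z\|_{H^2})\\
&=\vartheta^2\sum_{K\in\Gamma}\int_K\mathcal C_K(D^2u,D^2z)+O(h^{2+\sigma}\|z\|_{H^{2+\sigma}}).
\end{align*}
The extension of $D^2u|_K$ by zero is bounded in $H^\sigma(\R^2)$. If $\tilde z$ is the Stein extension of $z$, then $\|D^2\tilde z\|_{H^{-\sigma}(\R^2)}\lesssim\|z\|_{H^{2-\sigma}(\Omega)}$. Each of the finitely many integrals is thus $O(\|z\|_{H^{2-\sigma}})$.
\end{proof}

As a consequence, the two-level bound $B_j$ can be attained only if $k_j$ or $t_j$ is of order one.

\begin{Lemma}\label{lem:twoconvex}
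On every level,
\begin{equation}\label{eq:twoconvex}
\|y_j\|_a\lesssim\frac{h_j}{k_j^{1/2}}\Big(k_j^{-\sigma/2}+\min\{t_j,t_j^{-1}\}^{\sigma/2}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\|w\|_a=1$, $v=R_jw$ and $t=t_j$. Lemmas \ref{lem:lift} and \ref{lem:smooth} give
\[
\|\hat v\|_a\lesssim e^{-ct},\qquad\|A\hat v\|\lesssim t^{-1/2},\qquad\|A\hat v\|_a\lesssim t^{-1}.
\]
By \eqref{eq:shift} and interpolation,
\[
\|\hat v\|_{H^{2-\sigma}}\lesssim t^{-(1-\sigma)/2}e^{-c\sigma t},\qquad
\|\hat v\|_{H^{2+\sigma}}\lesssim\|A\hat v\|^{1-\sigma}\|A\hat v\|_a^{\sigma}\lesssim t^{-(1+\sigma)/2}.
\]
The function $\varphi$ in \eqref{eq:two} is bounded in $H^{2+\sigma}$, again by \eqref{eq:shift}. Applying Lemma \ref{lem:super} on the levels $j$ and $j+1$, we get
\[
|a(y_j,w)|\lesssim\frac{h_j^2}{t^{1/2}}\Big(t^{\sigma/2}e^{-c\sigma t}+(h_j^2/t)^{\sigma/2}+t^{1/2}e^{-ct}\Big).
\]
Since $t=k_jh_j^2$, this implies \eqref{eq:twoconvex}.
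\end{proof}

We arrive at the main result.

\begin{Theorem}\label{thm:convex}
Let $\Omega$ be a convex polygon, let the meshes be regularly refined, and let $h_J$ be sufficiently small. If $k_j\ge\bar k_j$ on every level, with $\bar k_j$ given by \eqref{eq:schedule}, then Algorithm \ref{alg} satisfies
\[
\eps\le C\frac{h_0}{k_0^{1/2}},\qquad|\lambda_0-\lambda^0|\le C\frac{h_0^2}{k_0},
\]
where $C$ does not depend on $J$, $h_0$ or $k_0$. In particular, this holds for $k_j=4^jk_0$.
\end{Theorem}

\begin{proof}
The right side of \eqref{eq:twoconvex} is a decreasing function of $k_j$, so we may evaluate it at $\bar k_j$ and $\bar t_j=\bar k_jh_j^2=16^{j-j_*}(1+\ell_j)^{-2}$. We have
\[
\frac{h_j}{\bar k_j^{1/2}}=(1+\ell_j)\frac{h_0}{k_0^{1/2}},\qquad
\bar k_j^{-1}\le(1+\ell_j)^24^{-\ell_j},\qquad
\min\{\bar t_j,\bar t_j^{-1}\}\le(1+\ell_j)^24^{-\ell_j}.
\]
By Lemma \ref{lem:rep},
\[
\eps\le2\sum_j\|y_j\|_a\lesssim\frac{h_0}{k_0^{1/2}}\sum_j(1+\ell_j)^{1+\sigma}2^{-\sigma\ell_j}.
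\]
Each interval $[n,n+1)$ contains $\ell_j$ for at most three values of $j$. The last sum is therefore bounded independently of $J$ and $j_*$. The eigenvalue estimate follows from \eqref{eq:eig}.
\end{proof}

It remains to count the work.

\begin{Corollary}\label{cor:convex}
Under the assumptions of Theorem \ref{thm:convex}, the schedule $k_j=\lceil\bar k_j\rceil$ has $W\le Ck_0n_0$. In particular, if $E$ is the Fiedler eigenspace and $k_0=1$, then $O(n_0)$ work gives
\[
\|u_0-Qu_0\|_a\le Ch_0\|u_0\|_a,\qquad|\lambda_0-\lambda^{(2)}|\le Ch_0^2 .
\]
\end{Corollary}

\begin{proof}
Since $n_j\asymp4^{-j}n_0$, we have $W\lesssim n_0+k_0n_0\sum_j(1+\ell_j)^{-2}\lesssim k_0n_0$. The error bounds follow from Theorem \ref{thm:convex} and Lemma \ref{lem:spec}.
\end{proof}

\begin{Remark}
The argument also applies to the source problem $Au=f$ with $f\in H^\sigma$, on the same domains and meshes. The algebraic error of the cascadic Richardson method of \cite{BD} is $\sum_j\tilde R_0\cdots\tilde R_j(P_{j+1}-P_j)u$, where $\tilde R_j=(I-\omega_jA_j)^{k_j}P_j$. These operators satisfy the displayed bounds of Lemma \ref{lem:smooth}, and \eqref{eq:two} holds with $u$ in place of $\varphi$ and without its last term. The schedule $\lceil\bar k_j\rceil$ thus gives energy error $O(h_0k_0^{-1/2}\|f\|_{H^\sigma})$ for work $O(k_0n_0)$.
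\end{Remark}

\section{Sharpness at a Re-entrant Corner}\label{sec:lower}

We return to general nested quasi-uniform meshes and make the following assumption.
\begin{itemize}
\item[(S)] The polygon $\Omega\subset\R^2$ has exactly one re-entrant corner, of angle $\pi/\alpha$ with $1/2<\alpha<1$. The eigenvalue $\lambda:=\lambda^{(2)}$ is simple, $m=2$, and $\varphi^{(2)}\notin H^2(\Omega)$.
\end{itemize}
By results of Hatcher \cite[Corollary 1.3 and Proposition 4.1]{Ha}, the second Neumann eigenvalue of every L-shaped domain is simple and its eigenfunction is not in $H^2$. So these domains satisfy (S) with $\alpha=2/3$.

Take polar coordinates $(r,\theta)$ at the corner. Let $\chi(r)$ be a smooth cutoff that equals one near $r=0$ and is supported in a disc in which $\Omega$ coincides with a sector $\Sigma$. Put $s=\chi(r)r^\alpha\cos\alpha\theta\in D(A)$. By \cite[Chapter 4]{Gr}, every $w\in D(A)$ has a unique decomposition
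\begin{equation}\label{eq:dec}
w=\kappa(w)s+w_R,\qquad|\kappa(w)|+\|w_R\|_{H^2}\lesssim\|Aw\| .
\end{equation}
We write $\eta_j=\|s-P_js\|_a^2$ and $\Delta_j=\eta_{j+1}-\eta_j$. Nestedness gives $\Delta_j\ge0$, and this sign will prevent cancellation between the levels.

\begin{Lemma}\label{lem:kappa}
We have $\eta_j\asymp h_j^{2\alpha}$ and $|\kappa(w)|\lesssim\|w\|_a^{1-\alpha}\|Aw\|^\alpha$, and \eqref{eq:R} holds.
\end{Lemma}

\begin{proof}
Interpolation gives $\eta_j\lesssim h_j^{2\alpha}$, using $|\nabla s|\lesssim r^{\alpha-1}$ on the triangles at the corner and $|D^2s|\lesssim r^{\alpha-2}$ elsewhere. A triangle $T$ at the corner contains a sector of radius $\asymp h_j$ and opening $\asymp1$. On $T$ we have $|\nabla s|=\alpha r^{\alpha-1}$, while $|\nabla P_js|$ is constant. By scaling,
\[
\eta_j\ge\inf_{\xi\in\R}\int_T(\alpha r^{\alpha-1}-\xi)^2\gtrsim h_j^{2\alpha}.
\]
For $0<\rho\le1$ let $\tilde w(x)=\chi(|x|)(w(\rho x)-\bar w)$, where $\bar w$ is the mean of $w(\rho\,\cdot)$ on $\Sigma$. Up to an additive constant, $\tilde w\in D(A)$ and $\kappa(\tilde w)=\rho^\alpha\kappa(w)$. By \eqref{eq:dec} and Poincar\'e's inequality on $\Sigma$,
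\[
\rho^\alpha|\kappa(w)|\lesssim\|A\tilde w\|\lesssim\rho\|Aw\|+\|w\|_a .
\]
The choice $\rho=\lambda^{1/2}\|w\|_a/\|Aw\|\le1$ proves the second claim. With $\xi=h_j\|Aw\|/\|w\|_a$, the decomposition \eqref{eq:dec} now gives $\|w-P_jw\|_a\lesssim\min\{1,\xi^\alpha+\xi\}\|w\|_a$, which implies \eqref{eq:R}.
\end{proof}

The pollution from the corner is carried by the dual singular function
\[
\zeta=\sum_{n\ge3}\frac{\kappa_n}{\lambda^{(n)}-\lambda}\,\varphi^{(n)},\qquad\kappa_n=\kappa(\varphi^{(n)}).
\]

\begin{Lemma}\label{lem:zeta}
The series converges in $L^2$. For $\mu\ge1$,
\[
\|\zeta-\Pi_\mu\zeta\|\lesssim\mu^{(\alpha-1)/2},\qquad\|\Pi_\mu\zeta\|_a\lesssim\mu^{\alpha/2}.
\]
There is a constant $\mu_*\ge1$ such that $\|\Pi_\mu\zeta\|_a\gtrsim\mu^{\alpha/2}$ for $\mu\ge\mu_*$.
\end{Lemma}

\begin{proof}
Let $\Phi(\mu)=\sum\kappa_n^2/\lambda^{(n)}$ and $w=\sum\kappa_n\varphi^{(n)}/\lambda^{(n)}$, both sums running over $n\ge2$ with $\lambda^{(n)}\le\mu$. Then $\kappa(w)=\|w\|_a^2=\Phi(\mu)$ and $\|Aw\|\le\mu^{1/2}\|w\|_a$. Lemma \ref{lem:kappa} gives $\Phi(\mu)\lesssim\mu^\alpha$, and dyadic summation gives
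\[
\sum_{\lambda^{(n)}>\mu}\big(\kappa_n/\lambda^{(n)}\big)^2\lesssim\mu^{\alpha-1}.
\]
Since $\lambda^{(n)}-\lambda\asymp\lambda^{(n)}$ for $n\ge3$, the upper bounds follow.

For $0<\rho\le1$, the function $s_\rho=\chi(r/\rho)r^\alpha\cos\alpha\theta$ satisfies $\kappa(s_\rho)=1$, $\|s_\rho\|_a\lesssim\rho^\alpha$ and $\|As_\rho\|\lesssim\rho^{\alpha-1}$. As $\kappa$ is continuous on $D(A)$,
\[
1=\sum_{n\ge2}\kappa_n(s_\rho,\varphi^{(n)})\le C\Phi(\mu)^{1/2}\rho^\alpha+C(\mu^{1/2}\rho)^{\alpha-1}.
\]
Take $\rho=M\mu^{-1/2}$, with a constant $M$ so large that the last term is at most $1/2$. Then $\Phi(\mu)\gtrsim\mu^\alpha$ for $\mu\ge M^2$. Finally, $\|\Pi_\mu\zeta\|_a^2\ge\Phi(\mu)-\kappa_2^2/\lambda$.
\end{proof}

Let $\varphi\in E$ have $\|\varphi\|_a=1$. By Lemmas \ref{lem:spec} and \ref{lem:rep}, its sign can be chosen so that $\psi_j=Q_j\varphi/\|Q_j\varphi\|_a$ on all levels. Assumption (S) says that $\kappa(\varphi)\ne0$. We can now identify the leading term of each contribution in \eqref{eq:rep}.

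\begin{Lemma}\label{lem:exp}
With $\delta=(1-\alpha)/8$,
\[
\|R_0\cdots R_j\psi_{j+1}+\kappa(\varphi)\Delta_jG_0\cdots G_j\zeta\|\lesssim h_j^{2\alpha+\delta}e^{-ct_j}.
\]
\end{Lemma}

\begin{proof}
Write $h=h_j$. Lemma \ref{lem:spec} gives $\|Q_j\varphi\|_a^2=1-O(h^{2\alpha})$ and hence $\|\psi_j-\varphi\|\lesssim h^{2\alpha}$. Let $f$ be $L^2$-orthogonal to $1$ and $\varphi$, with $\|f\|=1$, and let $w=(A-\lambda)^{-1}f$ be orthogonal to $\varphi$. Then $\|Aw\|\lesssim1$ and $\kappa(w)=(\zeta,f)$. By \eqref{eq:b}, \eqref{eq:AN} and $4\alpha>2$,
\begin{align*}
(\psi_j,f)&=\lambda_j^{(2)}b_j(\psi_j,P_jw)-\lambda(\psi_j,w)\\
&=(\lambda_j^{(2)}-\lambda)(\psi_j-\varphi,w)-\lambda_j^{(2)}(\psi_j,w-P_jw)+O(h^2)\\
&=-\lambda(\varphi,w-P_jw)+O(h^2)\\
&=-a(\varphi-P_j\varphi,w-P_jw)+O(h^2).
\end{align*}
Inserting \eqref{eq:dec} for $\varphi$ and $w$ gives $(\psi_j,f)=-\kappa(\varphi)\eta_j(\zeta,f)+O(h^{1+\alpha})$. Consequently $\psi_j=\xi_j\varphi-\kappa(\varphi)\eta_j\zeta+O(h^{1+\alpha})$ in $L^2$, with a scalar $\xi_j=1+O(h^{2\alpha})$. Comparing two successive levels, we find
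\begin{equation}\label{eq:poll}
\|\psi_{j+1}-\xi\psi_j+\kappa(\varphi)\Delta_j\zeta\|\lesssim h^{1+\alpha},\qquad\xi=\xi_{j+1}/\xi_j .
\end{equation}

Let $\mu=h^{-1/2}$. Lemma \ref{lem:zeta} gives $\|\zeta-\Pi_\mu\zeta\|\lesssim h^{2\delta}$. Combined with \eqref{eq:R} and Lemma \ref{lem:comp}, it also gives
\[
\|(I-P_j)\Pi_\mu\zeta\|_a+\|(R_0\cdots R_j-G_0\cdots G_j)\Pi_\mu\zeta\|_a\lesssim(h\mu)^\alpha\le h^{2\delta}.
\]
By \eqref{eq:poll}, the function $v=\psi_{j+1}-\xi\psi_j+\kappa(\varphi)\Delta_jP_j\Pi_\mu\zeta\in V_j$ satisfies $\|v\|\lesssim h^{2\alpha+2\delta}$. Since $R_j\psi_j=0$ and $R_jP_j=R_j$, the function to be estimated equals
\[
R_0\cdots R_jv-\kappa(\varphi)\Delta_j\big[(R_0\cdots R_j-G_0\cdots G_j)\Pi_\mu\zeta-G_0\cdots G_j(\zeta-\Pi_\mu\zeta)\big].
\]
By Lemma \ref{lem:smooth}, its $L^2$ norm is $O(h^{2\alpha+2\delta})$. This norm is also $O(h^{2\alpha}e^{-ct_j})$, by Lemma \ref{lem:smooth} applied to $\psi_{j+1}-\psi_j$ and by $\|G_j\zeta\|\le e^{-ct_j}\|\zeta\|$. The geometric mean of the two bounds is the assertion.
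\end{proof}

\begin{Theorem}\label{thm:lower}
Assume \textup{(S)}, and fix a sufficiently small value of the coarsest mesh size $h_J$. There are $c>0$ and $J_0$, which may also depend on this value, with the following property. For $J\ge J_0$ and every schedule with $k_0\le k_1\le\dots\le k_{J-1}$ and $W\le n_0^{3/2}$,
\[
\eps\ge c\sqrt J\,\Big(\frac JW\Big)^{\alpha/2}.
\]
\end{Theorem}

\begin{proof}
Monotonicity gives $t_{j+1}\ge4t_j$, and we have $t_jh_j^{-4}\asymp k_jn_j$. In particular $t_0\lesssim Wh_0^4\lesssim h_0$, so for large $J$ there is a largest $q\le J-1$ with $t_q\le1$. Lemmas \ref{lem:rep} and \ref{lem:exp} give
\begin{equation}\label{eq:F}
\|e_0+\kappa(\varphi)F(A)\zeta\|\lesssim\sum_jh_j^{2\alpha+\delta}e^{-ct_j}\lesssim h_q^{2\alpha+\delta},
\qquad F=\sum_{j=0}^{J-1}\gamma_j\Delta_j\,g_0\cdots g_j .
\end{equation}
All terms of $F$ are nonnegative.

By Lemma \ref{lem:kappa}, there is a constant $i_0$ such that $\eta_{i+1}-\eta_0\gtrsim h_i^{2\alpha}$ for $i\ge i_0$. Suppose that $q\ge i_0$; this is verified below for large $J$. Put $\mu=h_q^{-\delta}$ and $\mu_i=\min\{\mu,\mu_*/t_i\}$ for $i_0\le i\le q$. If $h_J$ is small, then $\mu_i\ge\mu_*$, and $\tau_j\mu\le1/2$ for $j\le q$. For $\lambda\le\nu\le\mu_i$ and $j\le i$ we obtain
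\[
g_0(\nu)\cdots g_j(\nu)\ge\exp\Big(-2\nu\sum_{l\le i}k_l\tau_l\Big)\ge e^{-C\nu t_i}\gtrsim1 .
\]
Hence $F(\nu)\gtrsim\sum_{j\le i}\Delta_j\gtrsim h_i^{2\alpha}$ for these $\nu$. A geometric sum is comparable to its largest term, so $F(\nu)^2\gtrsim\sum_{i:\,\nu\le\mu_i}h_i^{4\alpha}$. By Lemma \ref{lem:zeta},
\[
\|\Pi_\mu F(A)\zeta\|_a^2\gtrsim\sum_{i=i_0}^qh_i^{4\alpha}\|\Pi_{\mu_i}\zeta\|_a^2\gtrsim\sum_{i=i_0}^qh_i^{4\alpha}\mu_i^\alpha\ge h_q^{4\alpha}.
\]
After projection by $\Pi_\mu$, the remainder in \eqref{eq:F} has energy norm $O(\mu^{1/2}h_q^{2\alpha+\delta})=O(h_q^{2\alpha+\delta/2})$. No constant so far depends on $h_J$, so for small $h_J$ the remainder is absorbed. Since $\mu_i\ge(t_i+h_q^\delta)^{-1}$, we conclude that
\begin{equation}\label{eq:star}
\eps^2\gtrsim\sum_{i=i_0}^qx_i^{-\alpha},\qquad x_i=h_i^{-4}(t_i+h_q^\delta).
\end{equation}

From here on, constants may depend on $h_J$. Either $q=J-1$, or $1<t_{q+1}\lesssim Wh_q^4$. In both cases $h_q^{-4}\lesssim W\lesssim h_0^{-3}$. This gives $q\ge J/4-C$, and in particular $q\ge i_0$ for large $J$.

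If $h_q\ge h_0^{1/4}$, the term $i=q$ of \eqref{eq:star} gives $\eps^2\gtrsim h_0^\alpha$. This suffices, because $J^{1+\alpha}W^{-\alpha}\lesssim J^{1+\alpha}h_0^{2\alpha}\lesssim h_0^\alpha$. Otherwise $h_q^\delta\le2^{-\delta J/4}$. Let $L=\lfloor\delta J/16\rfloor$, so that $16^Lh_q^\delta\le1$, and $q-L\ge i_0$ for large $J$. Then
\[
\sum_{q-L<i\le q}x_i\lesssim W+16^Lh_q^\delta h_q^{-4}\lesssim W .
\]
Jensen's inequality for the convex function $x^{-\alpha}$, applied to these $L$ terms of \eqref{eq:star}, gives $\eps^2\gtrsim L(L/W)^\alpha$. Since $L\asymp J$, the proof is complete.
\end{proof}

The upper and lower bounds match.

\begin{Corollary}\label{cor:lower}
Assume \textup{(S)}, fix a sufficiently small coarsest mesh size, and let $J\to\infty$.
\begin{enumerate}
\item For $k_j=4^jk_0$ with fixed $k_0$, we have $\eps\asymp\sqrt J\,h_0^\alpha k_0^{-\alpha/2}$.
\item The least work of a nondecreasing schedule that achieves $\eps\le h_0^\alpha$ is of exact order $n_0J^{1+1/\alpha}$. On an L-shaped domain this is $n_0(\log n_0)^{5/2}$.
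\end{enumerate}
\end{Corollary}

\begin{proof}
Theorem \ref{thm:general} applies by Lemma \ref{lem:kappa}. For $k_j=4^jk_0$ we have $W\asymp Jk_0h_0^{-2}$, so Theorems \ref{thm:general} and \ref{thm:lower} give the first statement. With $k_0=\lceil CJ^{1/\alpha}\rceil$ and $C$ large, this schedule achieves $\eps\le h_0^\alpha$ with $W\lesssim n_0J^{1+1/\alpha}$. Conversely, suppose that a nondecreasing schedule achieves $\eps\le h_0^\alpha$. Then either $W>n_0^{3/2}$, or Theorem \ref{thm:lower} gives $h_0^{2\alpha}\gtrsim J^{1+\alpha}W^{-\alpha}$. In both cases $W\gtrsim n_0J^{1+1/\alpha}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

On regularly refined convex polygons, and from a sufficiently fine coarsest mesh, the cascadic eigensolver with plain power iteration is optimal in both energy accuracy and work. The reason is that the classical two-level bound can be attained only near two levels of the hierarchy, and the schedule \eqref{eq:schedule} places the work there. Under assumption (S), in contrast, the corner pollutes a fixed proportion of the levels. For nondecreasing schedules a logarithmic loss then remains, and we have determined its exact order.

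We do not know whether regular refinement can be dispensed with in Theorem \ref{thm:convex}, or monotonicity of the schedule in Theorem \ref{thm:lower}. The algebraic method of \cite{UHXZ}, with heavy edge coarsening on general graphs, is not covered by the present analysis.

\begin{thebibliography}{99}

\bibitem{BO} I. Babu\v{s}ka and J. Osborn, Eigenvalue problems, in \emph{Handbook of Numerical Analysis}, Vol. II, North-Holland, 1991, 641--787.

\bibitem{BX} R. E. Bank and J. Xu, Asymptotically exact a posteriori error estimators, Part I: Grids with superconvergence, \emph{SIAM J. Numer. Anal.} 41 (2003), 2294--2312.

\bibitem{BLR} H. Blum, Q. Lin and R. Rannacher, Asymptotic error expansion and Richardson extrapolation for linear finite elements, \emph{Numer. Math.} 49 (1986), 11--37.

\bibitem{BR} H. Blum and R. Rannacher, Extrapolation techniques for reducing the pollution effect of reentrant corners in the finite element method, \emph{Numer. Math.} 52 (1988), 539--564.

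\bibitem{BD} F. A. Bornemann and P. Deuflhard, The cascadic multigrid method for elliptic problems, \emph{Numer. Math.} 75 (1996), 135--152.

\bibitem{BK} F. A. Bornemann and R. Krause, Classical and cascadic multigrid: a methodical comparison, Preprint SC 96-25, Konrad-Zuse-Zentrum Berlin, 1996.

\bibitem{CSH} C. Chen, Z.-C. Shi and H. Hu, On extrapolation cascadic multigrid method, \emph{J. Comput. Math.} 29 (2011), 684--697.

\bibitem{Da} M. Dauge, \emph{Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, 1988.

\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HXX} X. Han, H. Xie and F. Xu, A cascadic multigrid method for eigenvalue problem, \emph{J. Comput. Math.} 35 (2017), 74--90; preprint version by X. Han and H. Xie, arXiv:1409.2923.

\bibitem{Ha} L. Hatcher, The hot spots conjecture for some non-convex polygons, arXiv:2405.19508.

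\bibitem{OR} L. A. Oganesyan and L. A. Rukhovets, Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary, \emph{USSR Comput. Math. Math. Phys.} 9 (1969), 158--183.

\bibitem{Sh} V. V. Shaidurov, Some estimates of the rate of convergence for the cascadic conjugate-gradient method, \emph{Comput. Math. Appl.} 31 (1996), 161--171.

\bibitem{SXH} Z.-C. Shi, X. Xu and Y. Huang, Economical cascadic multigrid method (ECMG), \emph{Sci. China Ser. A} 50 (2007), 1765--1780.

\bibitem{Th} V. Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.

\bibitem{UHXZ} J. C. Urschel, X. Hu, J. Xu and L. T. Zikatanov, A cascadic multigrid algorithm for computing the Fiedler vector of graph Laplacians, \emph{J. Comput. Math.} 33 (2015), 209--226; arXiv:1412.0565.

\end{thebibliography}

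\end{document}
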